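# ON THE COMPUTATION OF MAXBIAS CURVES AND ROBUST REGRESSION ESTIMATES WITH SUB-GAUSSIAN OR LOG-CONCAVE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the regressors are not elliptical, the maxbias of a residual admissible regression estimate is given by a nonconvex optimization over all directions in $\mathbb R^p$. The estimate itself solves a problem of the same kind. We give a randomized algorithm that solves such problems to any fixed accuracy, over a sphere or ball of fixed radius, when the standardized regressors are log-concave or are sub-Gaussian with a fixed constant. Its running time and sample size are polynomial in $p$, with a degree that depends on the accuracy.

As a consequence, the maxbias at a given contamination level, if bounded by a fixed constant, can be approximated in polynomial time. Given a rough standardization and a rough starting value, there is also a polynomial-time estimate whose error under arbitrary outliers exceeds that maxbias by at most a fixed tolerance. Under the randomized exponential time hypothesis, the first conclusion fails if only the one-dimensional marginals are log-concave. The main tool is a central limit theorem for projections along sub-Gaussian directions.

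**Keywords:** Robust regression, Maxbias curve, Non-elliptical regressors, Projection pursuit, Semidefinite programming.

## 1 Introduction

Consider the linear model
$$y_i=\theta_0'x_i+u_i,\qquad 1\le i\le n, \tag{1}$$
where $x_i\in\mathbb R^p$ has distribution $G_0$ and the error $u_i$, independent of $x_i$, has distribution $F_0$. Write $H_0$ for the law of $(x_i,y_i)$, $\Sigma=Exx'$ and $\|\theta\|_\Sigma^2=\theta'\Sigma\theta$. The maxbias of a regression functional $T$ at contamination level $\epsilon$ is
$$B_T(\epsilon)=\sup_{\tilde H}\|T((1-\epsilon)H_0+\epsilon\tilde H)-\theta_0\|_\Sigma .$$

The least median of squares (LMS), least trimmed squares, S- and $\tau$-estimates have the form
$$T(H)=\arg\min_\theta J(F_{H,\theta}), \tag{2}$$
where $F_{H,\theta}$ is the distribution function of $|y-\theta'x|$ under $H$. They are residual admissible in the sense of Yohai and Zamar (1993). Martin, Yohai and Zamar (1989) found the maxbias of S-estimates for elliptical regressors. Berrendero and Zamar (1995, 2001) treated general $J$ and removed ellipticity. They showed that $B_T(\epsilon)$ is the root $t^*$ of
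$$\min_{\|\theta\|_\Sigma=t}J[(1-\epsilon)F_{H_0,\theta}+\epsilon\delta_0]=J_\infty , \tag{3}$$
where $J_\infty$ is the value of the criterion at $\theta_0$ when the outliers have infinite residuals.

For elliptical regressors every direction gives the same value in (3). Otherwise the least favorable direction must be found, and a grid on the sphere has exponentially many points. Problem (2) is no easier. Exact LMS algorithms take time exponential in $p$ (Erickson, Har-Peled and Mount, 2006), the problem is NP-hard for arbitrary data (Bernholt, 2006), and the usual resampling algorithms do not inherit the theory of the exact estimates (Hawkins and Olive, 2002). With many non-elliptical regressors, then, it has been unclear whether the maxbias curve can be evaluated, and whether it describes a computable procedure.

For normal regressors, Diakonikolas et al. (2021) minimize a related criterion, the misclassification rate, to any fixed accuracy in polynomial time. Zheng (2026) studies classification with log-concave regressors. The sum-of-squares method gives two kinds of computable bounds that hold in all directions:

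* Moments are bounded up to constant factors under a Poincaré inequality (Kothari, Steinhardt and Steurer, 2018), for sub-Gaussian laws (Diakonikolas et al., 2025) and for log-concave laws (Storozhenko, 2026).
* Probabilities of thin slabs are bounded for rotationally invariant laws (Karmalkar, Klivans and Kothari, 2019; Raghavendra and Yau, 2020) and, in quasi-polynomial time, for some others (Bakshi et al., 2024).

Such bounds lead to robust estimates with good rates (Bakshi and Prasad, 2021). They do not determine the minimum in (3) or a direction attaining it.

We show that the minimum itself can be approximated in polynomial time for every sub-Gaussian or log-concave distribution of the regressors. The distribution need not be known, and no symmetry or independence is assumed. To our knowledge this is the first such result for either class.

Section 2 states the optimization theorem and the limit theorem behind it. Section 3 applies them to maxbias curves. Section 4 shows that log-concavity of the marginals is not enough, and Section 5 discusses the scope of the results. All proofs are in the appendix.

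## 2 Main result

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the order of symmetric matrices. The regressors will satisfy the following condition for a constant $\kappa\ge1$.

**Assumption 1.** *$G_0\le\kappa G$ as measures, where $G$ is a mixture of laws each of which has one of these properties:*

*(a) $E\exp\{(a'x)^2/\kappa\}\le2$ for every unit vector $a$.*

*(b) All moments are finite, $\|Ex\|^2\le\kappa$, and $\operatorname{Var}f(x)\le\kappa E\|\nabla f(x)\|^2$ for every polynomial $f$.*

REMARK 1. Condition (a) is sub-Gaussianity. Condition (b) holds, with a universal $\kappa$, for every log-concave law with $Exx'\preceq I$. This follows from the recently proved Kannan–Lovász–Simonovits inequality, which states that
$$\operatorname{Var}f(x)\le C\,\|\operatorname{Cov}x\|_{\rm op}\,E\|\nabla f(x)\|^2$$
for log-concave $x$ and a universal $C$. See the preprints of Bizeul, Klartag and Lehec (2026, Theorem 1.1), who build on work of Song and Zhang, and of Balasubramanian and Kasiviswanathan (2026). We use that inequality only here.

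Assumption 1 allows an intercept, and it allows selection on an event of probability at least $1/\kappa$. It implies, for unit $a$,
$$E(a'x)^2\le2\kappa^2,\qquad E(a'x)^4\le12\kappa^3. \tag{4}$$

Our algorithms are randomized. We count arithmetic operations, and treat normal random numbers, spectral decompositions and evaluations of the given functions as exact. *Polynomial time* means polynomial in $n$, $p$ and $\log(2+\max_i\|x_i\|)$. In each statement the algorithm, the polynomial and the constant $C$ depend only on the quantities declared fixed.

**Theorem 1.** *Fix $\kappa$, $L$, an integer $r$ and $\eta\in(0,1)$. There is a polynomial-time algorithm that receives points $x_1,\dots,x_n\in\mathbb R^p$, $L$-Lipschitz functions $g_{li}:\mathbb R\to[0,1]$ and targets $c_l\in[0,1]$, for $l\le r$ and $i\le n$. It either rejects or returns a unit vector $\hat\theta$, and it has the following properties.*

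*(a) If some unit vector $\theta$ satisfies $n^{-1}\sum_i g_{li}(\theta'x_i)\ge c_l$ for all $l$, the probability of rejection is at most $\eta$.*

*(b) Suppose that the points $x_i$, $i\in\mathcal I$, are a random sample of size at least $Cp^C$ from a law satisfying Assumption 1. The set $\mathcal I$ is not given to the algorithm. There is an event of probability at least $1-\eta$, depending only on this sample, on which the following holds whatever the other inputs. With probability at least $1-\eta$, the algorithm rejects or returns $\hat\theta$ such that*
$$\frac1n\sum_{i\in\mathcal I}g_{li}(\hat\theta'x_i)+\frac{n-|\mathcal I|}{n}\ \ge\ c_l-\eta\qquad\text{for all } l. \tag{5}$$

When $\mathcal I$ is the whole sample, every attainable vector of targets is attained up to $\eta$. Otherwise (5) counts the outliers as perfectly fitted, just as the left side of (3) does.

Theorem 1 treats all criteria based on residuals at once. Let $P_\theta$ be the empirical distribution of the residuals $y_i-\theta'x_i$. We metrize weak convergence by
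$$d(P,Q)=\sup\Big\{\int\varphi(\arctan z)\,(P-Q)(dz):\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

**Corollary 1.** *Fix $\kappa$, $R$ and $\eta$. Let $x_1,\dots,x_n$, $n\ge Cp^C$, be a random sample from a law satisfying Assumption 1. Let the responses be arbitrary, possibly depending on all the $x_i$. In polynomial time one can list at most $C$ vectors in the ball $\|\theta\|\le R$ such that, with probability at least $1-\eta$, for every $\theta$ in the ball some listed $\hat\theta$ has $d(P_\theta,P_{\hat\theta})\le\eta$. The same holds with the unit sphere in place of the ball.*

REMARK 2. Searching the list minimizes over the ball, to any fixed accuracy, every criterion that is uniformly continuous for $d$. An example is the bisquare M-criterion with a fixed scale. For LMS, the corollary with a smaller tolerance gives the following. If some $\theta$ in the ball has half of its absolute residuals at most $s\le R$, then a listed vector has a fraction $1/2-\eta$ of them at most $s+\eta$.

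We now state the result on which Theorem 1 rests. A *pseudo-expectation of degree $K$* is a linear functional $\Lambda$ on the polynomials of degree at most $K$ in $v\in\mathbb R^p$ such that
$$\Lambda1=1,\qquad \Lambda f^2\ge0,\qquad \Lambda[(\|v\|^2-1)f]=0$$
whenever the degrees allow. Expectation under a distribution on the unit sphere is an example. For fixed $K$, pseudo-expectations form the feasible set of a semidefinite program of polynomial size.

Put $m=\Lambda v$, $S=\Lambda(vv')-mm'$ and $\hat v=(1,v)/\sqrt2$. For $0<\delta\le1$, call $\Lambda$ *$\delta$-rigid* if
$$\sum_i\operatorname{Var}_\Lambda(\hat v'A_i\hat v)\le\delta\quad\text{for every finite family of symmetric matrices with }\sum_iA_i^2\preceq I. \tag{6}$$
With $\zeta\sim N(0,S)$ and $\mathrm i=\sqrt{-1}$, define
$$D_j(x)=\Lambda E_\zeta\,[x'(v-m+\mathrm i\zeta)]^j .$$
This is the $j$-th Hermite moment of $x'v$ for fixed $x$. The numbers $D_1(x),\dots,D_k(x)$ vanish exactly when the first $k$ moments of $x'v$ are those of $N(x'm,x'Sx)$.

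**Theorem 2.** *Fix $j\ge1$ and $\kappa$. There is a degree $K$, depending only on $j$, such that for every $p$, every $G_0$ satisfying Assumption 1 and every $\delta$-rigid pseudo-expectation of degree at least $K$,*
$$E_{G_0}|D_j(x)|\le C\,\delta^{1/(12j+12)}.$$

REMARK 3. Sudakov (1978) and Diaconis and Freedman (1984) showed that a suitably concentrated random vector has nearly normal projections along most directions drawn from a normal law. In Theorem 2 the direction may be drawn from any sub-Gaussian law, even one carried by a set of exponentially small normal measure.

The algorithm uses this as follows. If the semidefinite relaxation of our problem has a rigid solution, a normal vector with the same mean and covariance does almost as well. If it has none, duality supplies quadratic forms on which a current guess is wrong about every true solution. A random correction along these forms makes progress, and only $O(\log p)$ corrections are needed. The chance that they succeed is therefore at least a fixed negative power of $p$.

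The correction is a matrix multiplicative weights update (Arora and Kale, 2016; Aaronson et al., 2018). Brandão and Harrow (2015) use related nets of matrices for operator norms, and Barak, Kothari and Steurer (2017) also concentrate a pseudo-expectation before rounding it. The normalization in (6) comes from the noncommutative Grothendieck inequality (see Naor, Regev and Vidick, 2014).

## 3 Maxbias curves of residual admissible estimates

Fix $\epsilon\in(0,1/2)$. We recall the hypotheses of Berrendero and Zamar (1995). Distribution functions are on $[0,\infty)$, and $U_n$ is uniform on $[n-1/n,n+1/n]$.

**Assumption 2.** *(a) $F\le F'$ implies $J(F)\ge J(F')$.*

*(b) Let $F_n\to F$ and $F_n'\to F'$ pointwise on $(0,\infty)$, where all these functions are continuous, and allow the limits to be defective. If $F\le F'$ and $F'(\infty)\ge1-\epsilon$, then $\lim J(F_n)\ge\lim J(F'_n)$. The inequality is strict if $F<F'$ on $(0,\infty)$.*

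*(c) For continuous $F$ and any $F'$, $J[(1-\epsilon)F+\epsilon F']\le\lim_nJ[(1-\epsilon)F+\epsilon U_n]$.*

**Assumption 3.** *The density of $F_0$ is even and strictly unimodal, and $G_0$ gives no mass to any hyperplane through the origin.*

Put $J_\infty=\lim_nJ[(1-\epsilon)F_{H_0,\theta_0}+\epsilon U_n]$. Theorem 1 of Berrendero and Zamar (1995) states that, under Assumptions 2 and 3, a root $t^*$ of (3) equals $B_T(\epsilon)$. They apply it to LMS and, under the usual conditions on the score functions, to S-, $\tau$- and signed R-estimates, including least trimmed squares.

### 3.1 COMPUTING THE CURVE

**Theorem 3.** *Fix $J$, $\epsilon$, $F_0$, $\kappa$, $R$ and $\eta$. Suppose that Assumptions 2 and 3 hold, that the law of $\Sigma^{-1/2}x$ satisfies Assumption 1, and that (3) has a root $t^*\le R$. From a random sample of $n\ge Cp^C$ regressors one can compute in polynomial time a number $\hat B$ such that*
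$$|\hat B-B_T(\epsilon)|\le\eta$$
*with probability at least $1-\eta$. Neither $G_0$ nor $\Sigma$ has to be known.*

REMARK 4. Take an S-estimate defined by $E\chi(u/s)=b$, with $\chi(\infty)=1$ and $\epsilon<\min\{b,1-b\}$. For log-concave regressors with nonsingular $\Sigma$, all the conditions on $G_0$ hold automatically. Indeed, the log-concave laws on the line with second moment one form a compact set and have no atom at zero. Hence the left side of (3) tends to infinity with $t$, uniformly in $p$ and $G_0$.

### 3.2 ATTAINING THE CURVE

**Theorem 4.** *Fix $J$, $\epsilon$, $F_0$, $\kappa$, $R$ and $\eta$. Suppose that Assumptions 1, 2 and 3 hold, that $\Sigma\succeq I/\kappa$ and $\|\theta_0\|\le R$, and that (3) has a root. Let the data consist of a random sample from $H_0$ together with arbitrary further points, which may depend on that sample and make up a fraction at most $\epsilon$ of the total $n\ge Cp^C$. There is an estimate $\hat\theta$, computable in polynomial time without knowledge of $G_0$, such that*
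$$\|\hat\theta-\theta_0\|_\Sigma\le B_T(\epsilon)+\eta$$
*with probability at least $1-\eta$.*

Here $B_T(\epsilon)$ is the maxbias of the exact estimate (2) at the actual $G_0$, and the outliers may have any leverage. The conditions on $\Sigma$ and $\theta_0$ amount to having a standardization and a starting value that are correct up to fixed constants. We do not claim that $\hat\theta$ is equivariant, or that it minimizes (2) when there are outliers among the regressors.

## 4 Regressors with log-concave marginals

Equation (3) involves only the laws of the linear combinations $\theta'x$, and sub-Gaussianity is a property of those laws. One might therefore expect Theorem 3 to hold whenever each $\theta'x$ is log-concave. Under a standard complexity hypothesis it does not.

**Theorem 5.** *Let $T$ be the LMS-estimate, $F_0=N(0,1)$ and $\epsilon=1/4$. There is $\eta_0>0$ with the following property. Suppose that an algorithm, with time and sample size polynomial in $p$, approximates $B_T(\epsilon)$ within $\eta_0$, with probability at least $2/3$, whenever $\Sigma=I$ and every $\theta'x$ is log-concave. Then 3-SAT with $N$ clauses can be decided, in the same model of computation, in randomized time $\exp\{\sqrt N(\log N)^{O(1)}\}$.*

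For algorithms working with polynomially many digits, this contradicts the randomized exponential time hypothesis. The proof uses a theorem of Harrow and Montanaro (2013), as Barak et al. (2012) did for fourth moments.

## 5 Further remarks

The exponents obtained here are very large and grow as the tolerance decreases. The theorems show that there is no exponential dependence on $p$ at fixed accuracy. They do not provide a practical replacement for resampling, and they say nothing about samples of size proportional to $p$.

Theorem 1 is not specific to regression. With $y_i=0$, Corollary 1 lists all one-dimensional projections of the data up to a small error in distribution. It therefore solves projection pursuit for every uniformly continuous index. With binary responses, Theorem 1 minimizes any bounded Lipschitz classification loss over unit vectors.

Two questions remain. We do not know whether Theorem 4 holds for an affine equivariant estimate that needs no starting value. We also do not know how far tails can be relaxed between the sub-Gaussian case, which is tractable, and the exponential tails of Theorem 5.

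## Appendix. Proofs

Until the end of the proof of Theorem 2, $\Lambda$ is $\delta$-rigid and $C$ depends only on $j$ and $\kappa$. All the polynomials used have degree bounded in terms of $j$, and this determines $K$.

Put $\xi=v-m$ and $\omega=\xi+\mathrm i\zeta$. Extend $\Lambda$ to complex polynomials in $(v,\zeta)$ by linearity and integration over $\zeta$, so that $D_j(x)=\Lambda(\omega'x)^j$. A prime denotes transposition without conjugation. Since $\zeta$ is symmetric, $\Lambda$ is real on real polynomials in $\omega$.

If the coefficients of $f$ are random, write $\langle f\rangle=E\Lambda f$ and $\|f\|_2=\langle|f|^2\rangle^{1/2}$. Positivity on squares gives the Cauchy–Schwarz inequality for both $\Lambda$ and $\langle\cdot\rangle$. We have $\operatorname{tr}S+\|m\|^2=1$, and $4-\|\xi\|^2$ is a sum of squares on the sphere. Hence $\Lambda\|\omega\|^{2q}$ is bounded in terms of $q$.

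**Lemma 1.** *We have $S\preceq\delta I$. For real symmetric $p\times p$ matrices with $\sum A_i^2\preceq I$,*
$$\sum_i\operatorname{Var}_\Lambda(\xi'A_i\xi)\le16\delta,\qquad\sum_i\Lambda|\omega'A_i\omega|^2\le22\delta. \tag{7}$$
*There is a positive definite $\Omega$ with $\operatorname{tr}\Omega\le1$ such that, for real vectors $a$ and real symmetric $A$,*
$$\Lambda|\omega'a|^2\le\min\{6a'\Omega a,\ 2\delta\|a\|^2\},\qquad\Lambda|\omega'A\omega|^2\le66\,\delta\operatorname{tr}(\Omega A^2). \tag{8}$$

**Proof.** For unit $a$, apply (6) to $\begin{pmatrix}0&a'\\a&0\end{pmatrix}$. This gives $a'Sa\le\delta$.

Let $W=(-m,\ I)$, so that $\xi=\sqrt2W\hat v$ and $\|W\|_{\rm op}^2\le2$. The squares of the matrices $2W'A_iW$ add up to at most $16I$, which proves the first part of (7). Next,
$$\Lambda|\omega'A\omega|^2=\operatorname{Var}_\Lambda(\xi'A\xi)+6\operatorname{tr}(ASAS),\qquad\operatorname{tr}(ASAS)\le\delta\operatorname{tr}(SA^2),$$
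which proves the second part.

By homogeneity, every finite family satisfies
$$\sum_i\Lambda|\omega'A_i\omega|^2\le22\delta\max_\sigma\operatorname{tr}\Big(\sigma\sum_i A_i^2\Big),$$
where $\sigma\succeq0$ has trace one. The pairs $(\sum\Lambda|\omega'A_i\omega|^2,\sum A_i^2)$ form a convex cone. By the minimax theorem, a single $\sigma$ works for all families. Take $\Omega=(S+\sigma+I/p)/3$, and note that $\Lambda|\omega'a|^2=2a'Sa$. □

In the next two lemmas we assume that
$$Ee^{a'x}\le e^{\|a\|^2/2}\qquad\text{for all }a. \tag{9}$$
In particular $Exx'\preceq I$. The first lemma bounds the effect of conditioning by mutual information, in the manner of Russo and Zou (2016).

**Lemma 2.** *Let $w=w(x)\in[0,1]$, let $P$ be an orthogonal projection, and let $Y$ have mutual information $\iota$ with $x$. Put $a=E[wPx\mid Y]$ and $M=E[wPxx'P\mid Y]$. Then*
$$E\|a\|^2\le2\iota+2,\qquad E\operatorname{tr}(M-2I)_+\le4\iota .$$

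**Proof.** Let $k(Y)$ be the Kullback–Leibler divergence of the conditional law of $x$ from its marginal law, so that $Ek(Y)=\iota$. Fix the value of $Y$. For any function $f$,
$$E[f(x)\mid Y]\le k(Y)+\log Ee^{f(x)}.$$

First take $f=w\,a'Px$. By (9), $Ee^f\le2e^{\|a\|^2/2}$. Hence $\|a\|^2\le2k(Y)+2\log2$.

Next let $\Pi$, of rank $q$, project onto the eigenvectors of $M$ with eigenvalue above 2, and take $f=\|\Pi x\|^2/4$. For an independent standard normal $z$,
$$Ee^f=Ee^{z'\Pi x/\sqrt2}\le Ee^{\|\Pi z\|^2/4}=2^{q/2}.$$
Thus $\operatorname{tr}(\Pi M)\le E[\|\Pi x\|^2\mid Y]\le4k(Y)+2q$. Taking expectations proves both claims. □

We also use the main theorem of Diakonikolas et al. (2025): *there is a universal $C_0$ such that, under (9), $(C_0q)^q\|a\|^{2q}-E(a'x)^{2q}$ is a sum of squares of polynomials in $a$ for every integer $q\ge1$.* Nonnegative binary forms are also sums of squares. It follows that, for every orthogonal projection $P$,
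$$\langle|\omega'Px|^{2q}\rangle\le C_q\big(\Lambda\|P\xi\|^{2q}+E\|P\zeta\|^{2q}\big)\le C_q'. \tag{10}$$
By repeated use of Cauchy–Schwarz, any product of at most $j$ such linear forms has $\|\cdot\|_2\le C$. The forms may involve different vectors satisfying (9), with any dependence among them.

We now work in an eigenbasis of $\Omega$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. All projections below are onto sets of coordinates. Note that at most $1/\lambda$ eigenvalues are greater than or equal to $\lambda$. The use of large normal noise in the next proof is related to the covering arguments of Latała (2006).

**Lemma 3.** *Let $0<\lambda\le1$, $\alpha\ge1$ and $w=w(x)\in[0,1]$.*

*(a) If $P_1$ uses only coordinates with $\lambda_i\le\lambda$, and $P_2,\dots,P_j$ use only coordinates with $\lambda_i\ge\lambda/\alpha$, then*
$$\Big|\Big\langle w\prod_{s=1}^j\omega'P_sx\Big\rangle\Big|\le C\sqrt\alpha\;\delta^{1/(2j+2)}.$$

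*(b) If $j\ge2$, $P$ uses only coordinates with $\lambda_i\le\lambda/\alpha$, and $Q$ uses only coordinates with $\lambda_i\ge\lambda$, then*
$$|\langle w\,(\omega'Px)^2(\omega'Qx)^{j-2}\rangle|\le C(\sqrt\delta+\alpha^{-1/2}).$$

**Proof.** (a) Let $t\ge1$. By multilinearity, at the cost of a factor $2^{j-1}$, we may assume that each $P_s$, $s\ge2$, is of one of two kinds:

* *high*, using only coordinates with $\lambda_i>t^2\lambda$, so that its rank is at most $1/(t^2\lambda)$;
* *middle*, using only coordinates with $\lambda/\alpha\le\lambda_i\le t^2\lambda$, so that its rank is at most $\alpha/\lambda$.

Put $t_s=1$ in the first case and $t_s=t$ in the second. With independent standard normal vectors $z_s$, let $Y_s=P_s(x+t_sz_s)$ and $Y=(Y_2,\dots,Y_j)$. Comparing the conditional law of $Y$ given $x$ with the law of the noise gives
$$\iota\le\sum_{s\ge2}\frac{E\|P_sx\|^2}{2t_s^2}\le\frac{j\alpha}{2t^2\lambda}.$$
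By Lemma 2 and (8), the vector $a=E[wP_1x\mid Y]$ satisfies
$$\lambda E\|a\|^2\le C\alpha,\qquad\|\omega'a\|_2^2\le\min\{6\lambda,2\delta\}E\|a\|^2\le C(\alpha/t^2+\delta). \tag{11}$$
The noises are independent and centered, so
$$\Big\langle w\prod_{s\ge1}\omega'P_sx\Big\rangle=\Big\langle w\,(\omega'P_1x)\prod_{s\ge2}\omega'Y_s\Big\rangle=\Big\langle(\omega'a)\prod_{s\ge2}\omega'Y_s\Big\rangle .$$

In the last expression keep $a$ unchanged, and replace each middle $Y_s$ by $P_sx$, one at a time. After all the replacements no noise of size $t$ remains in the product. By (10) and (11), the resulting expression has absolute value at most $C(\alpha/t^2+\delta)^{1/2}$.

A single replacement changes the expression by
$$t\,\langle(\omega'a)(\omega'P_sz_s)f\rangle=t\,E[a'Bz_s],\qquad B=\Lambda[f\,P_1\omega\omega'P_s].$$
Here $f$ is the product of the other $j-2$ forms. It is independent of $z_s$, and $\|f\|_2\le Ct^{j-2}$. The matrix $B$ is real and involves only coordinates with $\lambda_i\le t^2\lambda$. Applying (8) to its symmetric part gives
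$$\|B\|_F^2=\Lambda[f\,\omega'B\omega]\le(\Lambda|f|^2)^{1/2}(66\,\delta t^2\lambda)^{1/2}\|B\|_F .$$
Since $B$ is independent of $z_s$,
$$E\|Bz_s\|^2=E\|B\|_F^2\le C\delta\lambda t^{2j-2}.$$
By Cauchy–Schwarz and (11), the replacement costs at most $Ct^j\sqrt{\alpha\delta}$. The total is at most $C\sqrt\alpha\,(1/t+t^j\sqrt\delta)$. Take $t=\delta^{-1/(2j+2)}$.

(b) Let $Y_s=Q(x+z_s)$ for $3\le s\le j$, so that $\iota\le j/(2\lambda)$. Put $f=\prod_s\omega'Y_s$ and $M=E[wPxx'P\mid Y]$. As in (a), the quantity to be bounded equals $\langle f\,\omega'M\omega\rangle$.

Write $M=M_0+M_1$ with $M_1=(M-2I)_+$. Since $0\preceq M_0\preceq2I$, (7) and (10) give $|\langle f\,\omega'M_0\omega\rangle|\le C\sqrt\delta$. Cauchy–Schwarz, applied to the coordinates of $M_1^{1/2}\omega$, gives
$$|\langle f\,\omega'M_1\omega\rangle|^2\le\langle\bar\omega'M_1\omega\rangle\,\langle|f|^2\,\bar\omega'M_1\omega\rangle .$$
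By (8) and Lemma 2, the first factor is at most $6(\lambda/\alpha)E\operatorname{tr}M_1\le12j/\alpha$. For the second, $f$ is determined by $Y$ and $M_1\preceq E[Pxx'P\mid Y]$. It is therefore at most $\langle|f|^2|\omega'Px|^2\rangle\le C$. □

**Proof of Theorem 2.** Since $G_0\le\kappa G$, it suffices to treat one component of the mixture $G$. It also suffices to bound $|\langle w(\omega'x)^j\rangle|$ for all $w(x)\in[0,1]$, because we may take the indicators of $D_j>0$ and of $D_j<0$.

*Sub-Gaussian components.* The function $|D_j|$ is even and homogeneous. After multiplying $x$ by an independent random sign and dividing by $\sqrt\kappa$, we may assume (9).

Put $\beta=\delta^{1/(6j+6)}$ and $\alpha=\delta^{-1/(2j+2)}$. The diagonal entries of $S$ are at most $\delta\le\beta$ and add up to at most one. We can therefore divide $1,\dots,p$ into at most $2/\beta$ blocks of consecutive indices, on each of which these entries add up to at most $2\beta$.

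For a given block, let $P$ project onto it, let $Q$ project onto all earlier blocks, and let $\lambda$ be the largest $\lambda_i$ in the block. Write $\ell=\omega'Px$ and $\ell_0=\omega'Qx$. By telescoping, $(\omega'x)^j$ is the sum over the blocks of
$$(\ell_0+\ell)^j-\ell_0^j=\sum_{q=1}^j\binom jq\ell^q\ell_0^{\,j-q}.$$
We bound $|\langle w\ell^q\ell_0^{j-q}\rangle|$ in three cases.

* If $q=1$, apply Lemma 3(a).
* If $q=2$, write $\ell=\ell_1+\ell_2$, where $\ell_1$ uses the coordinates of the block with $\lambda_i\ge\lambda/\alpha$. Lemma 3(a) applies to the terms containing $\ell_1^2$ and $\ell_2\ell_1$. Lemma 3(b) applies to the term containing $\ell_2^2$.
* If $q\ge3$, let $Z=\|P\xi\|^2$ and $\mu=\Lambda Z\le2\beta$. By (7), $\Lambda(Z-\mu)^2\le16\delta$. Factoring $Z^3-\mu^3$ and using Cauchy–Schwarz gives $\Lambda Z^3\le\mu^3+C\sqrt\delta$. Also $E\|P\zeta\|^6\le15\mu^3$. By (10), the term is at most $C\|\ell^3\|_2\le C(\beta^{3/2}+\delta^{1/4})$.

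With our choices of $\alpha$ and $\beta$, each block contributes at most $C\delta^{1/(4j+4)}$. Multiplying by $2/\beta$ gives the stated bound.

*Poincaré components.* Define symmetric tensors $\mathcal A_q(x)$ by the formal series
$$\frac{e^{a'x}}{Ee^{a'x}}=\sum_{q\ge0}\frac{\mathcal A_q(x)[a]}{q!},$$
where $T[a]$ denotes $T(a,\dots,a)$. The resulting tilt averages are also central in Bizeul, Klartag and Lehec (2026).

For a symmetric tensor $T$ of order $q\ge1$, let $f_T(x)$ be the inner product of $T$ with $\mathcal A_q(x)$. The series shows that $Ef_T=0$ and $\partial_if_T=qf_{T(e_i,\cdot)}$. Induction with Assumption 1(b) gives
$$Ef_T^2\le\kappa^q(q!)^2\|T\|_F^2.$$
By duality, for any square integrable $g$,
$$\|E[g\mathcal A_q]\|_F\le\kappa^{q/2}q!\,(Eg^2)^{1/2}.$$
When $g=a'x$, the tensor $E[g\mathcal A_q]$ is the cumulant tensor of order $q+1$ with one argument equal to $a$. Hence the cumulant tensors of orders $1,\dots,j$, and the tensors $E[w\mathcal A_q]$ for $1\le q\le j$, all satisfy
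$$\|T(a,\cdot,\dots,\cdot)\|_F\le C\|a\|. \tag{12}$$

Multiplying the series by $Ee^{a'x}$ expresses $E[w(a'x)^j]$ as a linear combination, with bounded coefficients, of a bounded number of nonempty products of such forms $T[a]$. It remains to bound $\Lambda(fT[\omega])$, where $f$ is the product of the other factors.

By (12) and Lagrange's identity, $C^2\|\omega\|^{2q}-|T[\omega]|^2$ is a sum of squares when $T$ has order $q$. Thus $\Lambda(|f|^2\|\omega\|^{2s})\le C$ for $s\le j$.

If $q=1$, (8) gives $|\Lambda(fT[\omega])|\le C\sqrt\delta$. If $q\ge2$, write $T[\omega]=\sum_{\mathbf k}\omega_{\mathbf k}\,\omega'A_{\mathbf k}\omega$. Here $\mathbf k$ runs over the first $q-2$ indices, and $\omega_{\mathbf k}$ is the corresponding product of coordinates. Condition (12) says that $\sum A_{\mathbf k}^2\preceq C^2I$. By (7),
$$|\Lambda(fT[\omega])|^2\le\Lambda(|f|^2\|\omega\|^{2q-4})\sum_{\mathbf k}\Lambda|\omega'A_{\mathbf k}\omega|^2\le C\delta .\qquad\square$$

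The following elementary lemma is needed for Theorem 1.

**Lemma 4.** *Fix $L$, $M$ and $\eta<1$. For every $L$-Lipschitz $g:\mathbb R\to[0,1]$ there is a polynomial $q\ge g$ such that $Eq(Z)\le Eg(Z)+\eta$ for all normal $Z$ with $EZ^2\le M$. Its degree, its coefficients and the work needed to compute it are bounded in terms of $L$, $M$ and $\eta$.*

**Proof.** Let $a^2=9M/\eta$. Interpolate $g$ on a fine grid in $[-a,a]$, extend periodically by reflection, take a Fejér mean and add a small constant. This gives a trigonometric polynomial $h$ with $0\le h\le2$ everywhere and $g\le h\le g+\eta/3$ on $[-a,a]$. Its frequencies are bounded by some $B=B(L,M,\eta)$.

The function $h(z)+z^2/a^2$ dominates $g$ everywhere, and its expectation at $Z$ is at most $Eg(Z)+2\eta/3$. For even $k$, let $q$ be the Taylor polynomial of $h$ of degree $k-1$ plus $2(Bz)^k/k!+z^2/a^2$. Since $|h^{(k)}|\le2B^k$,
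$$0\le q(z)-h(z)-z^2/a^2\le4(Bz)^k/k!.$$
Finally $EZ^k\le(Mk)^{k/2}$, so the right side has expectation below $\eta/3$ when $k$ is large. □

**Proof of Theorem 1.** We prove (5) with $7\eta$ in place of $\eta$, which suffices.

*Constants.* Apply Lemma 4 with $M=3\kappa^2/\eta$ to obtain polynomials $q_{li}\ge g_{li}$ of degree at most $k$. For a pseudo-expectation $\Lambda$, let $\tilde v\sim N(m,S)$ be independent of $\zeta$. All moments of positive order of $x'(\tilde v-m+\mathrm i\zeta)$ vanish. Taylor's formula therefore gives
$$\Lambda q(x'v)=Eq(x'\tilde v)+\sum_{j=1}^kD_j(x)\,\frac{Eq^{(j)}(x'\tilde v)}{j!}.$$
Hence there is $\tau>0$ such that
$$\Lambda(x'v)^2\le M\ \text{ and }\ \max_{1\le j\le k}|D_j(x)|\le\tau\quad\Longrightarrow\quad\Lambda q_{li}(x'v)\le Eg_{li}(x'\tilde v)+2\eta. \tag{13}$$
By Theorem 2, we can choose an even $K\ge\max\{k,4\}$ and a small $\delta$ such that every $\delta$-rigid $\Lambda$ of degree $K$ satisfies
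$$G_0(|D_j|>\tau)\le\eta/k,\qquad1\le j\le k. \tag{14}$$
One more smallness condition on $\delta$ is imposed at the end.

*A game.* Let $\rho\succeq0$ be a matrix of order $p+1$ and trace one. Let $\mathcal K_\rho$ be the convex hull of the following polynomials in $v$:
$$\sum_s\big(\hat v'A_s\hat v-\operatorname{tr}\rho A_s\big)^2,\qquad\sum_sA_s^2\preceq I, \tag{15}$$
$$\frac\delta\eta\Big(c_l-\frac1n\sum_i\big[w_iq_{li}(x_i'v)+1-w_i\big]\Big),\qquad l\le r,\quad w\in[0,1]^n. \tag{16}$$
One player chooses $\Lambda$ of degree $K$ to minimize $\Lambda f$. The other chooses $f\in\mathcal K_\rho$ to maximize it.

This game is a semidefinite program of polynomial size. Indeed, (15) and its constraint are linear in the positive semidefinite matrix $\sum_s\operatorname{vec}(A_s)\operatorname{vec}(A_s)'$, and (16) is affine in $w$. Both strategy sets are bounded and have explicit relative interior points. For the first player, one is the uniform law on the sphere.

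By the minimax theorem and the ellipsoid method (Grötschel, Lovász and Schrijver, 1988), solving to accuracy $\delta/8$ produces in polynomial time one of the following:

1. a $\Lambda$ such that $\Lambda f\le\delta$ for all $f\in\mathcal K_\rho$;
2. an $f\in\mathcal K_\rho$, with its decomposition, such that $\Lambda f\ge\delta/2$ for all $\Lambda$.

*The algorithm.* Put $\gamma=\sqrt{\delta/8}$ and $N=\lceil2\gamma^{-2}\log(p+1)\rceil$. A run starts from the matrix $V=0$ and has at most $N$ rounds. In each round we solve the game for $\rho=e^V/\operatorname{tr}e^V$.

In case 1 the run *accepts*. We draw $\tilde v\sim N(m,S)$ and return $\hat\theta=\tilde v/\|\tilde v\|$.

In case 2, let $A_s$ be the matrices in the part of $f$ of type (15), with the convex weight absorbed into them. We replace $V$ by $V+\gamma\sum_sz_sA_s$, where the $z_s$ are independent standard normal variables.

We make up to $\lceil4e^N\log(1/\eta)\rceil$ independent runs and reject if none accepts. Since $e^N\le e(p+1)^{16/\delta}$, the total time is polynomial.

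*Proof of (a).* Let the unit vector $v_*$ meet the targets. Every polynomial (16) is nonpositive at $v_*$, and evaluation at $v_*$ is a pseudo-expectation. Hence, in case 2, the vector with coordinates
$$b_s=\hat v_*'A_s\hat v_*-\operatorname{tr}\rho A_s$$
has $\|b\|\ge\sqrt{\delta/2}=2\gamma$.

Let $\mathbb P$ be the law of a run. Let $\mathbb Q$ be its law when, in each round, $z$ is given the mean $b/\|b\|$. Put $\phi(V)=\log\operatorname{tr}e^V$ and
$$\Psi(V)=\phi(V)-\hat v_*'V\hat v_* .$$
Then $\Psi\ge0$ and $\Psi(0)=\log(p+1)$. The gradient of $\phi$ is $\rho$, and its second derivative in the direction $A$ is
$$\int_0^1\operatorname{tr}(\rho^tA\rho^{1-t}A)\,dt-(\operatorname{tr}\rho A)^2\le\operatorname{tr}\rho A^2 .$$

The matrix $B=\sum_sb_sA_s/\|b\|$ satisfies $B^2\preceq I$. Therefore
$$\phi(V+\gamma B)\le\phi(V)+\gamma\operatorname{tr}\rho B+\gamma^2/2 .$$
As a function of $z$, the updated value of $\phi$ has Laplacian at most $\gamma^2$. The centered normal noise thus adds at most $\gamma^2/2$ to its mean. It follows that, under $\mathbb Q$, the conditional mean of the increment of $\Psi$ is at most $\gamma^2-\gamma\|b\|\le-\gamma^2$.

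Under $\mathbb Q$ the expected number of updates is therefore at most $\gamma^{-2}\log(p+1)\le N/2$, and the run accepts with probability at least $1/2$. Each shift has length one, so $E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le e^N$. By Cauchy–Schwarz, a run accepts under $\mathbb P$ with probability at least $e^{-N}/4$. This proves (a).

*Proof of (b).* Let $\hat G$ be the empirical law of the $x_i$, $i\in\mathcal I$. Consider the event that
$$E_{\hat G}\,xx'\preceq3\kappa^2I\qquad\text{and}\qquad\sup_{\deg D\le k}|(\hat G-G_0)(|D|>\tau)|\le\eta/k. \tag{17}$$
By (4), the empirical second moment matrix has mean squared Frobenius error at most $12\kappa^3p^2/|\mathcal I|$. The sets in (17) have Vapnik–Chervonenkis dimension $O((p+1)^k)$. So (17) has probability at least $1-\eta$ when $|\mathcal I|\ge Cp^C$.

Assume (17), and suppose that a run accepts with $\Lambda$. By (15), $\Lambda$ is $\delta$-rigid. By (14), (17) and Markov's inequality, the hypotheses of (13) hold for all but a fraction $3\eta$ of the $x_i$, $i\in\mathcal I$. In (16), take $w_i=1$ for these points and $w_i=0$ for all the others. With $\Gamma_l(v)=n^{-1}\sum_{i\in\mathcal I}g_{li}(x_i'v)$, we get
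$$E\Gamma_l(\tilde v)+\frac{n-|\mathcal I|}{n}\ge c_l-6\eta .$$

By (17), $\Gamma_l$ is $2\kappa L$-Lipschitz. Since $S\preceq\delta I$, the normal Poincaré inequality gives $\operatorname{Var}\Gamma_l(\tilde v)\le4\kappa^2L^2\delta$. Moreover,
$$E\|\hat\theta-\tilde v\|^2\le E(\|\tilde v\|^2-1)^2=2\operatorname{tr}S^2+4m'Sm\le4\delta .$$
If $\delta$ is small enough, Chebyshev's inequality gives $\Gamma_l(\hat\theta)\ge E\Gamma_l(\tilde v)-\eta$ for all $l$, with probability at least $1-\eta$. □

**Proof of Corollary 1.** By the Arzelà–Ascoli theorem there are $\varrho>0$ and Lipschitz functions $\varphi_1,\dots,\varphi_r$ with values in $[0,1]$ such that $d(P,Q)\le\eta/2$ whenever all their integrals under $P$ and $Q$ differ by at most $2\varrho$. We take this family to be closed under $\varphi\mapsto1-\varphi$.

Let $t$ range over a grid in $[0,R]$ of mesh $\eta/(4\kappa)$, and let the targets range over the multiples of $\varrho$. For each choice apply Theorem 1 with $g_{li}(z)=\varphi_l(y_i-tz)$, and list $t\hat\theta$ if a vector is returned. The number of calls is a constant. We use a tolerance below $\varrho$, small enough that all the guarantees and (17) hold together with probability at least $1-\eta$.

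Given $\theta$, round its length to the grid. By (17), this moves $P_\theta$ by at most $\eta/2$. Then round its $r$ integrals down to the grid of targets. These targets are attainable, so the corresponding call returns a vector. None of its integrals is smaller than that of the rounded $\theta$ by more than $2\varrho$. Applying this to $1-\varphi_l$ shows that none is larger by more than $2\varrho$. For the sphere, use only $t=1$. □

The next two proofs share some notation. For a law $\nu$ on the line, let $F_{t,\nu}$ be the distribution function of $|u-tZ|$, where $u\sim F_0$ and $Z\sim\nu$ are independent. Put
$$h(t,\nu)=J[(1-\epsilon)F_{t,\nu}+\epsilon\delta_0].$$
Let $\mathcal N$ be the compact set of laws with second moment one and fourth moment at most $12\kappa^5$. By (4), under the hypotheses of either theorem it contains the law of $\theta'x/\|\theta\|_\Sigma$ for every $\theta\ne0$.

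Assumption 2(b), applied in both directions, shows that $J$ has the same limit along any two admissible sequences with the same limit function. In particular $h$ is jointly continuous. By strict unimodality, $F_{t,\nu}(a)$ decreases strictly in $t$ for $a>0$ and $\nu\in\mathcal N$. So $h$ increases strictly in $t$. In (3) we take $\theta_0=0$, by equivariance. Its left side is then $\psi(t)=\min_\nu h(t,\nu)$, where $\nu$ ranges over the standardized marginals of $G_0$.

**Proof of Theorem 3.** By compactness there is $\varrho>0$ such that $h(t+\eta,\nu)\ge h(t,\nu)+2\varrho$ for $t\le R$ and $\nu\in\mathcal N$. Therefore
$$\psi(t)\le J_\infty-2\varrho\ \text{ if }t\le t^*-\eta,\qquad\psi(t)\ge J_\infty+2\varrho\ \text{ if }t\ge t^*+\eta .$$
Suppose that we know $\psi$ within $\varrho$ at the multiples of $\eta$ in $[0,R+2\eta]$. The first multiple at which the approximation reaches $J_\infty$ is then within $2\eta$ of $t^*$, which suffices. Since $h$ is uniformly continuous on $[0,R+2\eta]\times\mathcal N$, it is enough to approximate the set of standardized marginals to a fixed small Hausdorff distance for $d$.

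Compute the second moment matrix $\hat\Sigma$ from half of the sample. By (4), with probability close to one, the singular values of $\hat\Sigma^{-1/2}\Sigma^{1/2}$ are as close to one as we wish. Given such a first half, $\tilde x=\hat\Sigma^{-1/2}x$ satisfies Assumption 1 with constant $2\kappa$. Its marginals along unit vectors are the standardized marginals of $x$, multiplied by factors close to one.

On the second half, the empirical marginals of $\tilde x$ are uniformly close to the true ones, because half-spaces have Vapnik–Chervonenkis dimension $p+1$. Corollary 1, on the sphere and with $y_i=0$, now gives the required approximation. Finally, round each listed law to a fixed finite net of $\mathcal N$. The algorithm then needs only a finite table of values of $h$, which does not depend on $p$ or $G_0$. □

**Proof of Theorem 4.** Let $\varrho>0$ be small and put $r=\lceil\varrho^{-2}\rceil$. For $l\le r$, let $\varphi_l(z)$ equal 1 for $|z|\le l\varrho$, equal 0 for $|z|\ge(l+1)\varrho$, and be linear in between. To each nondecreasing vector $c\in[0,1]^r$ of multiples of $\varrho$, associate the piecewise linear distribution function $F_c$ with
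$$F_c(0)=0,\qquad F_c(l\varrho)=c_l,\qquad F_c((r+1)\varrho)=1.$$

For every such $c$ and every multiple $t\le R$ of $\varrho$, apply Theorem 1 with $g_{li}(z)=\varphi_l(y_i-tz)$. Among the calls that do not reject, choose one minimizing $J(F_c)$. Let $\hat\theta$ be $t$ times its output, or zero if all calls reject.

Choose the tolerance and $C$ so that the following hold together with probability at least $1-\eta$:

* all calls meet their guarantees with tolerance $\varrho$;
* the averages of $\varphi_l(y-\theta'x)$ over the uncontaminated points are within $\varrho$ of their expectations, for all $l$ and $\theta$.

Let $\theta_1$ be $\theta_0$ with its length rounded down to the grid. Let $c^0_l$ be $[(1-\epsilon)E\varphi_l(y-\theta_1'x)-\varrho]_+$, also rounded down. The targets $c^0$ are attained by $\theta_1$, whatever the outliers. Hence the chosen $c$ satisfies
$$J(F_c)\le J(F_{c^0}). \tag{18}$$
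With $\Delta=\hat\theta-\theta_0$, inequality (5) gives
$$c_l\le(1-\epsilon)P(|u-\Delta'x|\le(l+1)\varrho)+\epsilon+2\varrho\qquad\text{for all }l. \tag{19}$$

We claim that (18) and (19) imply $\|\Delta\|_\Sigma\le t^*+\eta$ once $\varrho$ is small enough, uniformly over the models allowed. Suppose not. Then there is a sequence of counterexamples with $\varrho\to0$. Along a subsequence, the bounded numbers $t_k=\|\Delta\|_\Sigma$ converge to some $t\ge\eta$, and the laws $\nu_k$ of $\Delta'x/t_k$ converge to some $\nu\in\mathcal N$.

The functions $F_{c^0}$ converge pointwise to $(1-\epsilon)P(|u|\le\cdot)$, so $J(F_{c^0})\to J_\infty$. Put $F=(1-\epsilon)F_{t,\nu}+\epsilon\delta_0$. By (19), $\max\{F_c,F\}\to F$ pointwise. Assumption 2 and (18) give
$$h(t,\nu)=\lim J(\max\{F_c,F\})\le\lim J(F_{c^0})=J_\infty .$$

On the other hand, $t_k-\eta$ exceeds the root of (3) for the $k$-th model. So $h(t_k-\eta,\nu_k)\ge J_\infty$, and in the limit $h(t-\eta,\nu)\ge J_\infty$. This contradicts the strict monotonicity of $h$. □

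**Proof of Theorem 5.** Harrow and Montanaro (2013) give a protocol for 3-SAT with two unentangled proofs of $\sqrt N(\log N)^{O(1)}$ qubits, perfect completeness and constant soundness. Let $\mathcal W$ be the span of the eigenvectors of its acceptance operator with eigenvalue sufficiently close to one, regarded as a space of complex matrices. Its dimension, and the time needed to compute it, are at most $\exp\{\sqrt N(\log N)^{O(1)}\}$. For an absolute constant $c\in(0,1/2]$:

* if the formula is satisfiable, $\mathcal W$ contains a matrix of rank one;
* otherwise, every $M\in\mathcal W$ has $\|M\|_{\rm op}^2\le(1-c)\|M\|_F^2$.

We may assume $\mathcal W\ne\{0\}$, and we identify it isometrically with $\mathbb R^p$. Let $z_1,z_2$ be independent standard complex normal vectors. Define $x$ by requiring that its inner product with each $M\in\mathcal W$ be $\sqrt2\operatorname{Re}(z_1'Mz_2)$. Such regressors are easy to simulate.

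Suppose that $\|M\|_F=1$, and let $a_i$ be the squared singular values of $M$. Given $z_2$, the corresponding marginal is centered normal with variance $\sum a_iE_i$, where the $E_i$ are independent standard exponential variables. It is therefore a sum of independent Laplace variables with total variance one. Thus $\Sigma=I$, every marginal is log-concave, and Assumption 3 holds.

Let $s$ satisfy $2\Phi(s)-1=2/3$, so that $s<1$, and put $k(w)=2\Phi(s/\sqrt w)-1$. For LMS at $\epsilon=1/4$, equation (3) becomes
$$\max_{M\in\mathcal W,\ \|M\|_F=1}E\,k\Big(1+t^2\sum_ia_iE_i\Big)=\frac13 .$$
The function $k$ is strictly decreasing, and it is strictly convex for $w>s^2/3$. The expectation is thus symmetric and convex in $(a_i)$, and hence Schur-convex.

If the formula is satisfiable, the maximum occurs at $a=(1,0,\dots)$, and the root is an absolute constant $t_1$. Otherwise $a$ is always majorized by $(1-c,c,0,\dots)$. The root is then at most the constant $t_0$ corresponding to that vector. Strict convexity gives $t_0<t_1$. An approximation within $\eta_0=(t_1-t_0)/3$ therefore decides satisfiability. □
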